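# A Cube-Root Law for Decentralized Sparse Multitask RLS with Underdetermined Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized algorithms for sparse multitask recursive least squares (RLS) run $K$ solver iterations per sample, usually one, in place of an exact minimization. We determine the resulting tracking lag for independent standard Gaussian regressors of large dimension $M$. On every network, and at all times up to about $M/2$, every scheme in a broad nonexpansive class needs at least order $(M/K^2)^{1/3}$ samples to respond to a sparse change of the weights. The class contains the online alternating direction method of multipliers (ADMM) of Cao and Liu, with any fixed parameters. Schemes with a firmly nonexpansive data step, such as the proximal gradient method with a conservative step size, need order $(M/K)^{1/2}$ samples.

We then derive the exact limits of the learning curves as $M\to\infty$. Here the network and the number of relevant features are fixed, the time scale is much larger than $\log M$, and the $\ell_1$ weight dominates the noise. In this regime both lower bounds are attained, so the online ADMM is order-optimal in its class, while the exact optimizer is polynomially faster when $K=1$. For a small penalty parameter the limiting ADMM learning curve is an Airy function, and at certain forgetting factors it never settles.

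## I. Introduction

Adaptive estimation over networks must be carried out while the data arrive. Decentralized RLS [2] and sparse RLS [3] therefore advance an iterative solver by about one step per sample and then move on to the next cost function. Cao and Liu [1] brought this approach to multitask networks [4], in which neighbors have similar but distinct weight vectors. They combined exponential forgetting, a Laplacian penalty and an $\ell_1$ penalty, and proposed an online ADMM and a cheaper subgradient method. In their experiments the ADMM follows the exact optimizer closely, and the cheaper method is several times slower.

Two questions remain. When does one iteration per sample reproduce the optimizer? How large is the advantage of ADMM over gradient steps? The convergence argument in [1] replaces the exponentially weighted correlation matrices by their means. These matrices do not converge when the forgetting factor is below one. They are also singular when a node has fewer samples than features, which is the case in which sparsity matters most.

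To our knowledge, existing theory does not answer these questions. Tracking bounds for dynamic ADMM [5], [6] assume strong convexity. For a fixed problem, the rate of tuned ADMM depends on the square root of the condition number [7], and its eventual rate in basis pursuit is given by a principal angle [8]. The analysis in [8] excludes the transient, which a tracking algorithm never leaves. Dimension-dependent iteration bounds appear for the batch decentralized Lasso in [9].

Limiting dynamics have been studied for online gradient methods on a time scale proportional to the dimension [10], for batch ADMM with proportionally many measurements [11], and for ADMM in fixed dimension [12]. Gradient methods whose step size is set by sparse eigenvalues can avoid polynomial dependence on the dimension [13], [14]. Our results show that no fixed tuning of the online ADMM can.

Our contributions, all for independent standard Gaussian regressors, are the following.

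- We prove that nonexpansive splitting schemes (Definition 1) have lag at least of order $(M/K^2)^{1/3}$, and firm ones at least of order $(M/K)^{1/2}$. These bounds are nonasymptotic and hold on every network up to time about $M/2$ (Theorem 1).
- For a fixed network, a fixed number of relevant features and suitably scaled parameters, we prove that the online ADMM converges to an explicit integro-differential inclusion as $M\to\infty$ (Theorem 2). We also find the limits of the exact optimizer and of the proximal gradient method (Theorem 3).
- In that setting both lower bounds are attained, provided the lag is much larger than $\log M$ and the drift dominates the noise (Theorem 4). With forgetting factor $\lambda$, the quantity that decides whether ADMM can follow the optimizer is $M(1-\lambda)^3/K^2$.
- We solve the limit in two small-penalty regimes and obtain an Airy learning curve and a sequence of resonances (Theorem 5).

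Several tools are borrowed. The lower bound is modeled on the hybrid argument for quantum search [15]. We control irrelevant features by a dynamic form of the primal–dual witness [16], and pass to the limit by standard monotone operator arguments [17]. The resonant equation is of Levin–Nohel type [18].

Section II states the problem, and Section III proves the lower bound. Sections IV and V derive the scaling limits. Section VI evaluates them, and Section VII concludes.

## II. The Statement of the Problem

The network is a simple graph on $N$ nodes, with neighbor sets $\Omega_n$ and Laplacian $L$. At time $i=1,2,\dots$, node $n$ observes $u_n(i)\in\mathbb R^M$ and
$$d_n(i)=u_n(i)^{\mathsf T}\widetilde w_n(i)+e_n(i).\tag{1}$$

**Assumption 1.** The regressors $u_n(i)$ are i.i.d. $\mathcal N(0,I_M)$. The noise samples are independent, with mean zero and variance at most $\sigma^2$. The regressors, the noise and the weight trajectory are mutually independent.

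Write $w=(w_1,\dots,w_N)$ and $f_T(w)=\sum_n\sum_{i\le T}\lambda^{T-i}(d_n(i)-u_n(i)^{\mathsf T}w_n)^2$, where $0<\lambda\le1$. The estimator of [1] is
$$w^\circ(T)\in\arg\min_w\ f_T(w)+\beta\sum_n\sum_{n'\in\Omega_n}\|w_n-w_{n'}\|^2+\gamma\|w\|_1.\tag{2}$$
An online algorithm performs $K$ iterations per sample. Iteration $k$ uses the data up to time $T_k=\lceil k/K\rceil$, and the estimate at time $T$ is $w^{KT}$.

To describe the ADMM, let $\xi$ collect vectors $x_n$ and $v_{nn'}$, $n'\in\Omega_n$, in $\mathbb R^M$. Put
$$F_T(\xi)=f_T(x)+\beta\sum_n\sum_{n'\in\Omega_n}\|x_n-v_{nn'}\|^2 .$$
Let $Ew$ be the point with $x_n=w_n$ and $v_{nn'}=w_{n'}$. Then $E^{\mathsf T}E=D=\operatorname{diag}(\nu_n)$, where $\nu_n=1+|\Omega_n|$. Matrices such as $D$ and $L$ act on the node index, and $\|w\|_\nu^2=\sum_n\nu_n\|w_n\|^2$. Starting from zero, the online ADMM with penalty $\rho>0$ is
$$\begin{aligned}
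\xi^k&=\arg\min_\xi\ F_{T_k}(\xi)+\tfrac\rho2\|\xi-Ew^{k-1}+\mu^{k-1}\|^2,\\
w^k&=\arg\min_w\ \gamma\|w\|_1+\tfrac\rho2\|\xi^k-Ew+\mu^{k-1}\|^2,\\
\mu^k&=\mu^{k-1}+\xi^k-Ew^k .
\end{aligned}\tag{3}$$
For $K=1$ this is Algorithm 1 of [1], with the multipliers divided by $\rho$.

We also study the online proximal gradient method
$$w^k=\mathcal S_{\alpha\gamma}\big(w^{k-1}-\alpha\nabla f_{T_k}(w^{k-1})-4\alpha\beta Lw^{k-1}\big),\qquad w^0=0,\tag{4}$$
where $\mathcal S$ is soft thresholding. This is Algorithm 2 of [1] with its sign step replaced by thresholding. We do not analyze the version with the sign step. Below, $\operatorname{sgn}$ acts entrywise and $\operatorname{sgn}(0)=[-1,1]$.

## III. The Lower Bound for Splitting Schemes

### A. Preliminaries of Splitting Schemes

A map $\Psi$ is *nonexpansive* if it is 1-Lipschitz. It is *firmly nonexpansive* if $\|\Psi y-\Psi y'\|^2\le\langle\Psi y-\Psi y',y-y'\rangle$ for all $y,y'$. For a closed proper convex function $F$, the map $\operatorname{prox}_{F/\rho}$ is firmly nonexpansive and the reflection $\mathcal R_F=2\operatorname{prox}_{F/\rho}-I$ is nonexpansive [19].

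Let $P(\xi)=\gamma\|w\|_1$ if $\xi=Ew$, and $P(\xi)=\infty$ otherwise. In (3), put $\zeta^k=Ew^k+\mu^k=\xi^k+\mu^{k-1}$. Then $Ew^k=\operatorname{prox}_{P/\rho}\zeta^k$ and $Ew^k-\mu^k=\mathcal R_P\zeta^k$. This gives the Douglas–Rachford form
$$\zeta^k=\tfrac12\big(\zeta^{k-1}+\mathcal R_{F_{T_k}}\mathcal R_P\,\zeta^{k-1}\big).\tag{5}$$

**Definition 1.** Fix positive weights $\nu_n$, a Euclidean space $\mathcal H$, and a linear map $J:\mathbb R^{NM}\to\mathcal H$ with $\|Ja\|=\|a\|_\nu$. A *nonexpansive splitting scheme* is a recursion
$$\zeta^k=\Theta_k\big(\zeta^{k-1},\Psi_k(\Xi_k\zeta^{k-1})\big),\qquad w^k=O_k(\zeta^k)\tag{6}$$
in $\mathcal H$ with the following properties.

1. The maps $\Xi_k$, $\Psi_k$ and $O_k$ are nonexpansive, the last one into $(\mathbb R^{NM},\|\cdot\|_\nu)$. Also, $\|\Theta_k(\zeta,\xi)-\Theta_k(\zeta',\xi')\|\le\max(\|\zeta-\zeta'\|,\|\xi-\xi'\|)$.
2. All maps and $\zeta^0$ may depend on the regressors, but only the *data map* $\Psi_k$ depends on the outputs $d$.
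3. If $d'_n(i)=d_n(i)+u_n(i)^{\mathsf T}a_n$ for all $n$ and all $i\le T_k$, then the data map for $d'$ is $\Psi_k'(y)=Ja+\Psi_k(y-Ja)$.

The scheme is *firm* if every $\Psi_k$ is firmly nonexpansive.

Property 3 says that each node uses its data through its own residuals. For the ADMM, let $Ja$ have $x_n=v_{nn'}=a_n$. Replacing $d$ by $d'$ translates $F_{T_k}$ by $Ja$, so (5) satisfies Definition 1 for all $\rho,\beta,\gamma,\lambda$. The same holds for relaxed versions of (5), for any convex loss of the residuals, for any window, and for any convex penalty in place of $\ell_1$.

For (4), take $\nu_n=1$, $J=\Xi_k=O_k=I$, and
$$\Psi_k=I-2\alpha\nabla f_{T_k},\qquad \Theta_k(\zeta,\xi)=\mathcal S_{\alpha\gamma}\big(\tfrac12\xi+\tfrac12(I-8\alpha\beta L)\zeta\big).$$
Let $R_n(T)=\sum_{i\le T}\lambda^{T-i}u_n(i)u_n(i)^{\mathsf T}$. The scheme is firm if the step is *conservative*, meaning that $4\alpha\|R_n(T_k)\|\le1$ and $4\alpha\beta\|L\|\le1$. These conditions can be enforced by capping $\alpha$, since the maps may depend on the regressors. The real-valued SPARLS iteration, under the step condition of [3], is also firm.

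### B. Development of the Lower Bound

**Lemma 1.** Run a scheme on outputs $d$ and on outputs $d'$, with the same regressors. For each $j$, suppose that $a^j$ satisfies $u_n(i)^{\mathsf T}a_n^j=d_n'(i)-d_n(i)$ for all $n$ and all $i\le T_j$. Then
$$\|w'^k-w^k\|_\nu\le2\sum_{j\le k}\|a^j\|_\nu,\qquad\text{and, if the scheme is firm,}\qquad\|w'^k-w^k\|_\nu^2\le\sum_{j\le k}\|a^j\|_\nu^2.\tag{7}$$

*Proof.* At iteration $j$, let $p$ be the difference between the inputs of the two data maps and $p^+$ the difference between their values. Put $a=Ja^j$. Property 3 gives $\|p^+-a\|\le\|p-a\|$, so $\|p^+\|\le\|p\|+2\|a\|$.

In the firm case $\|p^+-a\|^2\le\langle p^+-a,p-a\rangle$, which is equivalent to $\|p^+-\frac12(p+a)\|\le\frac12\|p-a\|$. Hence
$$\|p^+\|\le\tfrac12\big(\|p+a\|+\|p-a\|\big)\le\big(\|p\|^2+\|a\|^2\big)^{1/2}.$$
The other maps do not increase distances, so (7) follows by induction. ∎

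With few samples, a sparse change of the weights can be imitated exactly by a dense vector of very small norm. Lemma 1 says that a scheme reacts only to the norm of that vector.

Consider two weight trajectories, jointly independent of the regressors and observed with the same noise. Suppose that their difference is supported on a set $S\subset\{1,\dots,M\}$ at every node, vanishes up to time $T-h$, and has mean square $\nu$-norm at most $\Gamma^2$ at each time up to $T$. Assume $T\le M/2-|S|-1$.

For $j\le KT$, let $V_n$ be the matrix whose rows are the first $T_j$ regressors of node $n$, restricted to the complement of $S$. Take $a_n^j=V_n^{\mathsf T}(V_nV_n^{\mathsf T})^{-1}(d_n'-d_n)$, extended by zero on $S$. The vector $d_n'-d_n$ is independent of $V_n$, and the inverse Wishart mean is $\mathbb E(V_nV_n^{\mathsf T})^{-1}=I/(M-|S|-T_j-1)$. Therefore $\mathbb E\|a^j\|_\nu^2\le2h\Gamma^2/M$. At most $Kh$ of the vectors $a^j$ are nonzero. By (7) and Minkowski's inequality,
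$$\mathbb E\|w'^{KT}-w^{KT}\|_\nu^2\le\frac{8K^2h^3}{M}\,\Gamma^2,\qquad\text{and}\qquad\le\frac{2Kh^2}{M}\,\Gamma^2\ \text{ for a firm scheme.}\tag{8}$$
If the coefficient of $\Gamma^2$ is at most $2^{-8}$, Markov's inequality shows that the two estimates are within $\Gamma/4$ of each other with probability at least $15/16$. We use this in two ways.

First, let the two trajectories be obtained by adding $+\Delta$ and $-\Delta$ to a given one after time $T-h$. Then $\Gamma=2\|\Delta\|_\nu$. With probability at least $15/16$, the two estimation errors sum to at least $3\Gamma/4$.

Second, let $\widetilde w$ be a Gaussian random walk with mean square increment $q$. Obtain $\widetilde w'$ by reversing the signs of the last $h$ increments, so that $\Gamma^2=4qh$. For a centered Gaussian vector, the fourth moment of the norm is at most three times the squared second moment. The Paley–Zygmund inequality thus gives $\|\widetilde w'(T)-\widetilde w(T)\|_\nu\ge\Gamma/2$ with probability at least $3/16$. With probability at least $1/8$, one of the two errors is then at least $\Gamma/8$. The two errors have the same law. This establishes the following result.

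**Theorem 1.** Under Assumption 1, consider any nonexpansive splitting scheme on any network. Let $1\le h\le T\le M/2-|S|-1$ and $K^2h^3\le2^{-11}M$. For a firm scheme, the last condition may be replaced by $Kh^2\le2^{-9}M$.

(a) Let a fixed vector $\Delta$ supported on $S$ be added to or subtracted from the weights at all times after $T-h$. For at least one of the two signs,
$$\mathbb P\big(\|w^{KT}-\widetilde w(T)\|_\nu\ge\tfrac34\|\Delta\|_\nu\big)\ge\tfrac{15}{32}.$$

(b) Let $\widetilde w$ be a random walk with i.i.d. centered Gaussian increments, supported on $S$ and of mean square $\nu$-norm $q$. Then
$$\mathbb P\big(\|w^{KT}-\widetilde w(T)\|_\nu^2\ge qh/16\big)\ge\tfrac1{16}.$$

**Remark 1.** The bound applies even with no noise, one relevant feature, and identical tasks at all nodes. It does not improve with $N$. A large network may hold enough samples to determine a common weight vector after one time slot, and the ADMM with $K=1$ still needs order $M^{1/3}$ slots.

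## IV. The Scaling Limit of the Decentralized Online ADMM

### A. Preliminaries of the Limit

From now on $M\to\infty$. The quantities $K$, $\sigma$, the algorithm parameters and a time scale $\tau$ may depend on $M$. Put $m=K\tau$ and $\bar\sigma^2=1+\sigma^2$.

**Assumption 2.** The network and a finite set $S$ are fixed. The vector $\widetilde w_n(i)$ vanishes off $S$ and equals $\omega_n(i/\tau)$ on $S$, where $\omega$ is a fixed piecewise continuous path.

Supports may thus vary over nodes and time within $S$. We identify vectors supported on $S$ with their restrictions to $S$.

We need a discretization lemma. For continuous $\psi_0,\psi_1,\psi_2$, a number $g\ge0$ and a positive diagonal matrix $D=\operatorname{diag}(\nu_n)$, consider
$$D\dot z+g\operatorname{sgn}(z)\ni\mathcal F[z](t):=\psi_0(t)+\psi_1(t)z(t)+\int_0^t\psi_2(t,t')z(t')\,dt'.\tag{9}$$

**Lemma 2.** For each initial value, (9) has a unique Lipschitz solution $z$ on $[0,t_0]$. Let $m\to\infty$, $0\le g_m\to g$ and $w^0=z(0)$. Suppose that, for $k\le t_0m$,
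$$mD(w^k-w^{k-1})+g_m\operatorname{sgn}(w^k)\ni\mathcal F[w](k/m)+\chi^k,\tag{10}$$
where $w(t)=w^{k-1}$ on $(\frac{k-1}m,\frac km]$ and $\frac1m\sum_k\|\chi^k\|=o(1)(1+\max_k\|w^k\|)$. Then $\max_k\|w^k-z(k/m)\|\to0$.

*Proof.* Each step thresholds $w^{k-1}+m^{-1}D^{-1}(\mathcal F[w](k/m)+\chi^k)$. The thresholding is nonexpansive in $\|\cdot\|_\nu$ and fixes zero. The discrete Gronwall inequality shows that the iterates are bounded. Applied to differences, it shows that deleting the $\chi^k$ changes them by $o(1)$.

Without the $\chi^k$, the increments are $O(1/m)$. Every subsequence of the linear interpolants then has a further subsequence that converges uniformly to a Lipschitz path, with the derivatives and the selections from $\operatorname{sgn}$ converging weakly in $L^2$. The graph of $\operatorname{sgn}$ is closed under this strong–weak convergence, so the path solves (9). By monotonicity of $\operatorname{sgn}$, two solutions satisfy $\frac{d}{dt}\|z_1-z_2\|_\nu\le C\sup_{t'\le t}\|z_1(t')-z_2(t')\|_\nu$. This gives uniqueness, and hence convergence of the whole sequence. ∎

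**Assumption 3.** The following limits exist and are finite, with $\eta>0$:
$$K^2\tau^3/M\to\eta,\qquad4\beta m/\rho\to b,\qquad g_m:=\gamma m/\rho\to g.$$
Moreover, $g_m^2\tau/(\bar\sigma^2\log M)\to\infty$. With $\ell_M=\tau\log(1/\lambda)$, one of two cases holds.

- *Soft window:* $\ell_M\to\ell\in[0,\infty)$ and $\rho m/(2M)\to r\in[0,\infty)$.
- *Hard window:* $\ell_M\to\infty$ and $\theta_M:=\ell_M^{-1}\log(2M/(\rho m))\to\theta\in(0,\infty)$.

In particular $m^2\tau\asymp M$ and $\bar\sigma^2\log M=o(\tau)$. For $s\le t'\le t$, define
$$Q(t,t',s)=\exp\Big(-r\int_{t'}^te^{\ell(v-s)}dv\Big)\ \text{ (soft)},\qquad Q(t,t',s)=\mathbf 1\{t-s<\theta\}\ \text{ (hard)}.\tag{11}$$

### B. Development of the Limit Equation

Fix $t_0$ and consider $k\le t_0m$. Split the matrix of the first $\lceil t_0\tau\rceil$ regressors of node $n$ into the columns $U_n$ in $S$ and the remaining columns $V_n$. Denote the rows of $U_n$ by $\bar u_n(i)^{\mathsf T}$.

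The singular values of a $p_1\times p_2$ standard Gaussian matrix with $p_1\le p_2$ lie within $\sqrt{p_1}+x$ of $\sqrt{p_2}$, except with probability $2e^{-x^2/2}$ [20]. We combine this with the inequalities of Markov and Kolmogorov. For every $\delta>0$ there is a $C$ such that, with probability at least $1-\delta$ for large $M$, the following hold for all $n$ and all $T\le\lceil t_0\tau\rceil$:
$$\begin{gathered}
\|V_nV_n^{\mathsf T}-MI\|\le C\sqrt{M\tau},\qquad\|U_n\|\le C\sqrt\tau,\qquad\|d_n\|+\Big\|\sum_{i\le T}\bar u_n(i)e_n(i)\Big\|\le C\bar\sigma\sqrt\tau,\\
\Big\|\sum_{i\le T}(\bar u_n(i)\bar u_n(i)^{\mathsf T}-I)\Big\|+\Big\|\sum_{i\le T}(\bar u_n(i)\bar u_n(i)^{\mathsf T}-I)\,\omega_n(i/\tau)\Big\|\le C\sqrt\tau.
\end{gathered}\tag{12}$$
We work on this event. We first study the *restricted* iteration, in which the $w$-step of (3) is constrained to vectors supported on $S$. It satisfies (5) with $P$ restricted in the same way.

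*1) Bounding the state.* Let $\hat a_n=V_n^{\mathsf T}(V_nV_n^{\mathsf T})^{-1}d_n$, extended by zero on $S$. By (12),
$$\|J\hat a\|\le C\bar\sigma\sqrt{\tau/M}\le C\bar\sigma/m.$$
Since $F_{T_k}(J\hat a)=0$, the point $J\hat a$ is fixed by every $\mathcal R_{F_{T_k}}$. Also $\mathcal R_P0=0$. Hence $\|\mathcal R_{F_{T_k}}\mathcal R_P\zeta\|\le\|\zeta\|+2\|J\hat a\|$, and (5) gives $\|\zeta^k\|\le k\|J\hat a\|$.

Put $\delta_k=\|\zeta^k-\zeta^{k-1}\|$ and $\delta_0=0$. The parallelogram law in (5) yields
$$\|\zeta^k\|^2+\delta_k^2\le\tfrac12\|\zeta^{k-1}\|^2+\tfrac12\big(\|\zeta^{k-1}\|+2\|J\hat a\|\big)^2\le\|\zeta^{k-1}\|^2+2k\|J\hat a\|^2 .$$
Summing over $k$ and applying the Cauchy–Schwarz inequality, we get
$$\|w^k\|\le\|\zeta^k\|\le C\bar\sigma,\qquad\sum_k\delta_k\le C\bar\sigma\sqrt m.\tag{13}$$

*2) Removing the restriction.* Apply one orthogonal transformation to the coordinates outside $S$ of all regressors. This leaves the outputs and the law of the data unchanged, and it rotates the corresponding coordinates of the restricted $\zeta^k$. The part of $(E^{\mathsf T}\zeta^k)_n$ outside $S$ therefore has a rotation-invariant law. Except with probability $M^{-2}$, its largest entry is at most $C\sqrt{\log M/M}$ times its Euclidean norm.

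There are $O(\sqrt M)$ pairs $(n,k)$. By (13) and Assumption 3, outside an additional event of probability $o(1)$, all these entries are at most
$$C\bar\sigma\sqrt{\frac{\log M}{M}}\le\frac{C\bar\sigma}{m}\sqrt{\frac{\log M}{\tau}}=o(\gamma/\rho).$$
The unrestricted $w$-step is $w_n^k=\nu_n^{-1}\mathcal S_{\gamma/\rho}((E^{\mathsf T}\zeta^k)_n)$, which sets these coordinates to zero. By induction on $k$, the restricted and unrestricted iterations coincide.

*3) Eliminating the irrelevant features.* The optimality condition of the $\xi$-step and the definition of $\zeta^k$ give
$$\zeta^k=Ew^{k-1}-\rho^{-1}\nabla F_{T_k}(\xi^k),\qquad\xi^k=Ew^{k-1}+\zeta^k-\zeta^{k-1}.\tag{14}$$
Define one multiplier for each sample by
$$a_n^k(i)=\tfrac2\rho\lambda^{T_k-i}\big(d_n(i)-u_n(i)^{\mathsf T}x_n^k\big)\quad(i\le T_k),\qquad a_n^k(i)=0\quad(i>T_k).$$
The data term of $-\rho^{-1}\nabla F_{T_k}(\xi^k)$ lies in the $x_n$ components. It equals $U_n^{\mathsf T}a_n^k$ on $S$ and $V_n^{\mathsf T}a_n^k$ off $S$.

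Call the remaining term $c^k$. It is a linear function of $\xi^k$ that acts on each feature separately, with operator norm $O(\beta/\rho)=O(1/m)$. By (14), its part outside $S$ has norm $O(\delta_k/m)$, and
$$E^{\mathsf T}c^k=-(4\beta/\rho)Lw^{k-1}+O(\delta_k/m).$$
On $S$, the optimality condition of the $w$-step thus becomes
$$mD(w^k-w^{k-1})+g_m\operatorname{sgn}(w^k)\ni\big(mU_n^{\mathsf T}a_n^k\big)_n-\frac{4\beta m}\rho Lw^{k-1}+O(\delta_k).\tag{15}$$

Let $\bar\delta_k=\delta_k+\delta_{k-1}$. By (14), the part of $x_n^k$ outside $S$ has norm at most $\delta_k$, and it equals $V_n^{\mathsf T}(a_n^k-a_n^{k-1})+O(\bar\delta_k/m)$. Hence $\|a_n^k-a_n^{k-1}\|\le C\bar\delta_k/\sqrt M$. By (12) and $\sqrt M/m\asymp\sqrt\tau$, multiplying that part by $V_n$ gives
$$M(a_n^k-a_n^{k-1})+O(\sqrt\tau\,\bar\delta_k).$$
Similarly, multiplying the part of $x_n^k$ on $S$ by $U_n$ gives $U_nw_n^{k-1}+O(\sqrt\tau\,\delta_k)$. Substituting both into the definition of $a_n^k$, we obtain, for $i\le T_k$,
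$$\big(M+\tfrac\rho2\lambda^{i-T_k}\big)a_n^k(i)=Ma_n^{k-1}(i)+d_n(i)-\bar u_n(i)^{\mathsf T}w_n^{k-1}+\hat\chi_n^k(i),\qquad\|\hat\chi_n^k\|\le C\sqrt\tau\,\bar\delta_k.\tag{16}$$

*4) Passing to the limit.* Let
$$Q_{kj}(i)=\prod_{l=j}^k\Big(1+\frac{\rho\lambda^{i-T_l}}{2M}\Big)^{-1}.$$
Solving (16) and using (1) gives
$$mU_n^{\mathsf T}a_n^k=\frac mM\sum_{j\le k}\sum_{i\le T_j}Q_{kj}(i)\,\bar u_n(i)\Big[\bar u_n(i)^{\mathsf T}\big(\omega_n(i/\tau)-w_n^{j-1}\big)+e_n(i)+\hat\chi_n^j(i)\Big].$$
Here $m/M=(\eta+o(1))/(m\tau)$. By (12) and (13), the terms $\hat\chi_n^j$ contribute $O(\bar\sigma/\sqrt m)=o(1)$.

The weights $Q_{kj}(i)$ lie in $[0,1]$ and are monotone in $i$. Summation by parts, (12) and (13) therefore allow us to replace $\bar u_n\bar u_n^{\mathsf T}$ by $I$ and to delete the noise, at a cost of $O(\bar\sigma/\sqrt\tau)=o(1)$. This step needs no independence between the iterates and the regressors. Uniformly in $k$,
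$$mU_n^{\mathsf T}a_n^k=\frac{\eta+o(1)}{m\tau}\sum_{j\le k}\sum_{i\le T_j}Q_{kj}(i)\big(\omega_n(i/\tau)-w_n^{j-1}\big)+o(1).\tag{17}$$

For a soft window, $m\rho\lambda^{i-T_l}/(2M)=re^{\ell(l/m-i/\tau)}+o(1)$. Thus $Q_{kj}(i)=Q(k/m,j/m,i/\tau)+o(1)$ uniformly.

For a hard window, $m\rho\lambda^{i-T_l}/(2M)=\exp(\ell_M((T_l-i)/\tau-\theta_M))$. Fix $\delta'>0$. Then $Q_{kj}(i)\to1$ uniformly where $k/m-i/\tau\le\theta-\delta'$. Where $k/m-i/\tau\ge\theta+\delta'$ and $k-j\ge\delta'm$, the last $\lfloor\delta'm/2\rfloor$ factors force $Q_{kj}(i)\to0$ uniformly. The remaining pairs $(i,j)$ number $O(\delta'm\tau)$, and $\delta'$ is arbitrary.

In both cases the sum in (17) can be replaced by the corresponding integral, with error $o(1)(1+\max_k\|w^k\|)$. Then (15) has the form (10), and Lemma 2 applies. Since $\delta$ was arbitrary, we have the following result.

**Theorem 2.** Under Assumptions 1–3, fix $t_0>0$. With probability tending to one, the ADMM iterates $w^k$, $k\le t_0m$, vanish off $S$. Moreover, $\max_{k\le t_0m}\|w^k-z(k/m)\|\to0$ in probability, where $z$ is the unique solution, with $z(0)=0$, of
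$$D\dot z(t)+bLz(t)+g\operatorname{sgn}(z(t))\ni\eta\int_0^t\!\!\int_0^{t'}Q(t,t',s)\big(\omega(s)-z(t')\big)\,ds\,dt'.\tag{18}$$

**Remark 2.** Equation (18) explains the exponent $1/3$. A residual moves the estimate with gain $1/M$, and it is summed three times: over the samples, over time in the multipliers, and over time in the estimate.

## V. The Optimizer and the Online Proximal Gradient Method

In this section $\tau$ need not be tied to a power of $M$.

**Assumption 4.** We have $K,\tau\le M$ and $\gamma^2/(\bar\sigma^2\tau\log M)\to\infty$. The limits $\tau\log(1/\lambda)\to\ell$, $2\beta/\tau\to B$ and $\gamma/(2\tau)\to G$ exist and are finite.

Again $\bar\sigma^2\log M=o(\tau)$. For $t>0$, let $z^\circ(t)$ be the minimizer of the strongly convex function
$$H_t(z)=\frac12\int_0^te^{-\ell(t-s)}\|z-\omega(s)\|^2ds+\frac B2z^{\mathsf T}Lz+G\|z\|_1.\tag{19}$$

Restrict (2) and (4) to vectors supported on $S$. The bounds in (12) that do not involve $V_n$ remain valid. By summation by parts, the gradient of the smooth part of (2), divided by $2\tau$, differs from that of $H_{T/\tau}$ by $o(1)(1+\|w\|)$. This holds uniformly for $T\le\lceil t_0\tau\rceil$. Strong convexity gives convergence of the restricted minimizer to $z^\circ$ when $T/\tau$ is bounded away from zero. If $2\alpha\tau m$ has a positive finite limit, Lemma 2 with $D=I$ gives convergence of the restricted iteration (4).

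Both restricted procedures are functions of the $U_n$ and $d_n$, so they are independent of the $V_n$. Given the $U_n$ and $d_n$, each partial derivative of $f_T$ outside $S$, evaluated along either procedure, is a centered Gaussian variable. Its variance is at most $4\|U_nw_n-d_n\|^2\le C\bar\sigma^2\tau$. There are polynomially many such derivatives in $M$. With probability tending to one, they are all $O(\bar\sigma\sqrt{\tau\log M})=o(\gamma)$.

It follows that (4) never leaves $S$. The restricted minimizer also satisfies the optimality conditions of (2), strictly so outside $S$. It is thus the unique minimizer of (2). We have shown the following.

**Theorem 3.** Under Assumptions 1, 2 and 4, the following limits hold in probability.

(a) $w^\circ(\lfloor t\tau\rfloor)\to z^\circ(t)$, uniformly on compact subsets of $(0,\infty)$.

(b) If $1/(2\alpha K\tau^2)\to\varepsilon\in(0,\infty)$, the iterates of (4) satisfy $\max_{k\le t_0m}\|w^k-z(k/m)\|\to0$ for every $t_0$, where
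$$\varepsilon\dot z+\partial H_t(z)\ni0,\qquad z(0)=0.\tag{20}$$

## VI. Evaluation of the Learning Curves

### A. Attainment of the Lower Bounds

Fix $\varepsilon>0$, set $\lambda=1-1/\tau$, and tune the algorithms as follows:
$$\begin{aligned}
&\text{ADMM:}&&\tau=\varepsilon^{-1}(M/K^2)^{1/3},&&\rho=2\varepsilon K\tau^2;\\
&\text{proximal gradient:}&&\tau=2\big(M/(\varepsilon K)\big)^{1/2},&&\alpha=1/(8M).
\end{aligned}\tag{21}$$
Suppose that Assumption 4 holds. By (12), this step $\alpha$ is conservative up to time $t_0\tau$ with probability tending to one.

For the ADMM, Assumption 3 holds with $\ell=1$, $\eta=\varepsilon^{-3}$, $r=\varepsilon^{-2}$, $b=B/\varepsilon$ and $g=G/\varepsilon$. Put $A(t,s)=r\int_s^tQ(t,t',s)(\omega(s)-z(t'))\,dt'$. Then (18) becomes
$$\varepsilon D\dot z+BLz+G\operatorname{sgn}(z)\ni\int_0^tA(t,s)\,ds,\qquad\varepsilon^2\partial_tA+e^{t-s}A=\omega(s)-z(t),\qquad A(s,s)=0.\tag{22}$$

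**Lemma 3.** Let $z$ solve (22), or (20) with $\ell=1$, from any initial value. Put
$$\varphi(t)=G+e^{-t/2}\|z(0)\|+\sup_{s\le t}e^{-(t-s)/2}\|\omega(s)\|.$$
There are constants $\varepsilon_0,C>0$, depending only on the network, $|S|$ and $B$, such that for $\varepsilon\le\varepsilon_0$,
$$\|z(t)\|\le C\varphi(t)\quad(t\ge0),\qquad\|z(t)-z^\circ(t)\|\le C\varepsilon\varphi(t)\quad(t\ge1).$$

*Proof.* We have $\varphi(s)\le e^{(t-s)/2}\varphi(t)$ for $s\le t$. Adding an arbitrarily small constant preserves this, so we may assume that $\varphi$ is bounded away from zero. On a finite interval $[0,t_0]$, put $X=1+\sup\|z\|/\varphi$ and $Z=\operatorname{ess\,sup}\|\dot z\|/\varphi$. No constant below depends on $t_0$.

Let $Y(t,s)=A(t,s)-e^{s-t}(\omega(s)-z(t))$ and $y(t)=\int_0^tY(t,s)\,ds$. Then (22) gives
$$\varepsilon D\dot z+\partial H_t(z)\ni y.\tag{23}$$
Equation (20) is the case $y=0$, $D=I$, so it is covered by the argument that follows. For (22),
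$$\varepsilon^2\partial_tY+e^{t-s}Y=\varepsilon^2e^{s-t}\big(\omega(s)-z(t)+\dot z(t)\big),\qquad Y(s,s)=z(s)-\omega(s).$$
We apply variation of constants, use $e^{t-s}\ge1$, and integrate over $s$. This yields
$$\|y(t)\|\le C(X+Z)\int_0^te^{-(t-t')/\varepsilon^2}\varphi(t')\,dt'\le C\varepsilon^2(X+Z)\varphi(t).$$
Every element of $\partial H_t(z(t))$ has norm at most $CX\varphi(t)$. Hence (23) gives $\varepsilon Z\le CX+C\varepsilon^2(X+Z)$. For small $\varepsilon$ we conclude that $Z\le CX/\varepsilon$ and $\|y\|\le C\varepsilon X\varphi$.

Next we bound $X$. Let $\kappa(t)=1-e^{-t}$, and note that $\|\int_0^te^{s-t}\omega(s)ds\|\le2\kappa(t)\varphi(t)$. Pairing (23) with $z$ gives, for some $c>0$,
$$\varepsilon\tfrac d{dt}\|z\|_\nu\le-c\kappa\|z\|_\nu+C(\kappa+\varepsilon X)\varphi.$$
The integrating factor is $W^2$, where $W(t,t')=\exp(-\frac c{2\varepsilon}\int_{t'}^t\kappa)$. Since $\int_{t'}^t\kappa\ge\frac13\min((t-t')^2,\,t-t')$, for small $\varepsilon$ we have
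$$W(t,t')\varphi(t')\le C\varphi(t),\qquad\int_0^tW(t,t')\,dt'\le C\sqrt\varepsilon,\qquad\int_0^tW(t,t')\kappa(t')\,dt'\le C\varepsilon.$$
Thus $X\le C+C\sqrt\varepsilon X$, and so $X\le C$. This proves the first bound, and also $\|y\|\le C\varepsilon\varphi$.

Pairing $0\in\partial H_t(z^\circ)$ with $z^\circ$ shows that $\|z^\circ\|\le2\varphi$. For $t\ge1/2$, the function $H_t$ is $\kappa(1/2)$-strongly convex. The time derivative of the gradient of its smooth part, evaluated at $z^\circ(t)$, is $O(\varphi(t))$. Hence $z^\circ$ is locally Lipschitz there, with $\|\dot z^\circ\|\le C\varphi$ almost everywhere. Pairing (23) with $z-z^\circ$ now gives
$$\varepsilon\tfrac d{dt}\|z-z^\circ\|_\nu\le-c\|z-z^\circ\|_\nu+C\varepsilon\varphi\qquad(t\ge1/2).$$
Integration from $1/2$ proves the second bound for $t\ge1$. ∎

If $B=G=0$, then (20) and (22) are unchanged when the same constant is subtracted from $z$ and $\omega$. For a given $t$, subtract $\omega(t)$. With $z(0)=0$, the first bound of Lemma 3 becomes
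$$\|z(t)-\omega(t)\|\le Ce^{-t/2}\|\omega(t)\|+C\sup_{s\le t}e^{-(t-s)/2}\|\omega(s)-\omega(t)\|.\tag{24}$$
The right side decays exponentially once $\omega$ stops changing. If $\omega$ is a Brownian motion, its second moment is bounded uniformly in $t$. This follows by splitting $t-s$ into unit intervals and applying Doob's inequality. Theorems 2 and 3 apply conditionally on the Brownian path. Combining them with Lemma 3 and (24) proves the next theorem.

**Theorem 4.** Under Assumptions 1, 2 and 4, run either algorithm with the tuning (21) and a fixed $\varepsilon\le\varepsilon_0$. Fix $t\ge1$ and let $T=\lfloor t\tau\rfloor$. The following hold as $M\to\infty$, with $C$ depending only on the network, $|S|$ and $B$.

(a) The gap to the optimizer satisfies $\|w^{KT}-w^\circ(T)\|\le C\varepsilon\varphi(t)+o_{\mathbb P}(1)$.

(b) If $B=G=0$ and $\omega$ is constant on $[t_1,\infty)$ for some $t_1<t$, then
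$$\|w^{KT}-\widetilde w(T)\|\le Ce^{-(t-t_1)/2}\sup\|\omega\|+o_{\mathbb P}(1).$$

(c) Let $B=G=0$, and let $\omega$ be a Brownian motion from zero with $\mathbb E\|\omega(1)\|_\nu^2=1$. The weights then form a Gaussian random walk with $q=1/\tau$. The error $w^{KT}-\widetilde w(T)$ converges in probability to a random vector with second moment at most $C=Cq\tau$.

**Remark 3.** The normalization $q\tau=1$ loses nothing, since multiplying $\widetilde w$, $e$ and $\gamma$ by a positive constant multiplies the estimates by that constant. For general $q$, a weight $\gamma$ admissible in (c) exists whenever $\log M=o(\tau)$ and $\sigma^2\log M=o(q\tau^2)$. In this drift-dominated regime, Theorems 1 and 4 match. The squared tracking error has the following order in probability.

| Method | Squared error |
|---|---|
| Tuned ADMM, optimal among nonexpansive schemes | $q\,(M/K^2)^{1/3}$ |
| Conservative proximal gradient, optimal among firm schemes | $q\,(M/K)^{1/2}$ |
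| Exact optimizer (2) | at most $q\tau$, for any $\tau\le M$ meeting the two conditions |

The last row follows from Theorem 3(a), because $z^\circ$ also satisfies (24). To bring the lag of ADMM down to a power of $\log M$, one needs $\sqrt M$ iterations per sample, up to logarithmic factors.

**Remark 4.** In (21) we have $\varepsilon^3=M(1-\lambda)^3/K^2$ and $\rho=2(KM)^{1/3}/(1-\lambda)$. When the first quantity is small, part (a) shows that this penalty makes the ADMM follow the optimizer, as [1] intended. When it is large, no penalty does. To see this, take $B=G=0$ and compare jumps $\pm\Delta$ made $\tau$ samples ago. By Theorem 3(a), the two optimizers differ in the limit by at least $2(1-e^{-1})\|\Delta\|_\nu$. By (8), the two ADMM estimates differ in root mean square by $O(\varepsilon^{-3/2})\|\Delta\|_\nu$.

**Remark 5.** Theorem 3(b) does not tie $\alpha$ to $M$. Under its assumptions, (4) can therefore beat Theorem 1 by taking a step so large that its data map expands distances. This agrees with [13], [14]. The ADMM has no such option, because it is nonexpansive for every fixed $\rho$.

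### B. Explicit Learning Curves for a Small Penalty

Take $b=g=0$ in Theorem 2, so that the nodes decouple in the limit.

First consider a soft window with $r=0$ and a constant $\omega$. Then $Q=1$, and differentiating (18) gives $\nu_n\ddot z_n=\eta t(\omega_n-z_n)$, with $z_n(0)=\dot z_n(0)=0$. After a rescaling of time, this is the Airy equation.

Now consider a hard window. Let $\omega_n$ jump from $0$ to $\Delta_n$ at a time $t_1\ge\theta$. Then $z_n=0$ up to time $t_1$. After that time, (18) reads
$$\nu_n\dot z_n(t)=\eta\int_0^\theta s\,\omega_n(t-s)\,ds-\eta\int_0^\theta(\theta-s)z_n(t-s)\,ds.$$
With the time origin moved to $t_1$, the Laplace transform of $z_n$ is
$$\hat z_n(p)=\frac{\Delta_n}p\cdot\frac{\eta\,\big[(1-e^{-p\theta})/p^2-\theta e^{-p\theta}/p\big]}{\nu_np+\eta\,\big[\theta/p-(1-e^{-p\theta})/p^2\big]}.$$
Suppose that $\eta\theta^3=4\pi^2j^2\nu_n$ for an integer $j\ge1$, and put $p_0=2\pi j\sqrt{-1}/\theta$. Then $e^{-p_0\theta}=1$ and $\nu_np_0^2=-\eta\theta$. The denominator of the second factor vanishes at $p_0$, with derivative $3\nu_n$. Hence $\hat z_n$ has residue $\Delta_n/3$ there.

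Let $\Lambda=\limsup_{t\to\infty}\|z_n(t)-\Delta_n\|$. If $\Lambda$ is finite, the transform of $z_n-\Delta_n$ is analytic for $\operatorname{Re}p>0$. Its norm at $p_0+x$ is at most $(\Lambda+o(1))/x$ as $x\downarrow0$. Thus $\Lambda\ge\|\Delta_n\|/3$. These two calculations give the last result.

**Theorem 5.** Let Assumptions 1–3 hold with $b=g=0$.

(a) For a soft window with $r=0$ and constant weights, uniformly over $T\le t_0\tau$,
$$w_n^{KT}=\Big[1-\mathcal A\Big(\frac{T}{(\nu_nM/K^2)^{1/3}}\Big)\Big]\widetilde w_n+o_{\mathbb P}(1),$$
where $\mathcal A''(x)=-x\mathcal A(x)$, $\mathcal A(0)=1$ and $\mathcal A'(0)=0$.

(b) For a hard window with $\eta\theta^3=4\pi^2j^2\nu_n$, the limiting response to the jump above satisfies
$$\limsup_{t\to\infty}\|z_n(t)-\Delta_n\|\ge\|\Delta_n\|/3 .$$

**Remark 6.** The function $\mathcal A$ oscillates with amplitude of order $x^{-1/4}$, so the estimate overshoots repeatedly. Its time scale is proportional to $(1+|\Omega_n|)^{1/3}$, so in this regime better connected nodes learn more slowly. For $K=1$ and fixed $\rho$, the resonances in (b) occur at
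$$1-\lambda\sim\frac{2\log M}{3\,(4\pi^2j^2\nu_nM)^{1/3}}.$$
Part (b) takes $M\to\infty$ before $t\to\infty$. It does not exclude a much slower decay at finite $M$.

## VII. Conclusion

For underdetermined Gaussian data, running $K$ nonexpansive splitting iterations per sample forces a lag of at least order $(M/K^2)^{1/3}$ on every network. For a fixed network and support size, in the drift-dominated regime, the online ADMM of [1] attains this order. Its learning curve converges to the solution of (18). Conservative proximal gradient steps attain the larger order $(M/K)^{1/2}$, which is optimal among firm schemes. These exponents give a quantitative form to the tradeoff between accuracy and complexity observed in [1]. Growing supports, correlated regressors and lower bounds beyond time $M/2$ are not treated here.
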